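\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\textbf{#1:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
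\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Energy Bounds for Wasserstein Flow Matching:\\ The Price of a Suboptimal Nested Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piening, Duong and Steidl showed that every nested coupling of two metameasures induces a velocity field whose kinetic energy lies between the squared Wasserstein-on-Wasserstein (WoW) distance and the cost of the coupling. We replace their lower bound by an explicit one that is strictly larger for every non-optimal coupling. It needs only second moments and is also new for Euclidean flow matching. In particular, an excess cost $\Delta$ forces an excess energy of at least $\Delta^2/(12F)$, where $F$ is a Bures fidelity of the endpoint covariances and the constant $12$ is optimal. For commuting covariances and couplings no more expensive than the independent one, we show that our bound gives the exact range of possible energies, up to its boundary.
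\end{abstract}

\section{Introduction}

Flow matching (FM) builds a generative model by joining source and target samples with straight segments and regressing a velocity field on their directions \cite{albergo,lipman,liu}. The coupling that pairs the samples is a design choice. Cheap couplings, such as those from minibatch optimal transport (OT), are popular because they tend to give flows that are easy to integrate \cite{pooladian,tong}.

When each sample is itself a probability measure, for instance a point cloud, source and target are \emph{metameasures} \cite{haviv}. Building on the nested superposition principle of Pinzi and Savar\'e \cite{ps}, Piening, Duong and Steidl \cite{pds} extended FM to arbitrary nested couplings $\bPi$ of two metameasures $\bmu,\bnu$. Their main theorem shows that the least-squares velocity $V$ solves the WoW continuity equation and that its kinetic energy satisfies
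\begin{equation}\label{eq:old}
\bW_2^2(\bmu,\bnu)\le \cE(V)\le \cC(\bPi),
\end{equation}
where $\cC(\bPi)$ is the cost of the coupling. Both bounds are equalities if $\bPi$ is optimal. The Euclidean version of \eqref{eq:old} is also the estimate used in recent analyses of FM couplings \cite{chenlevine,petrovic}.

The lower bound in \eqref{eq:old} does not depend on the coupling. It leaves open whether regression, which averages the velocities of crossing segments, can turn a poor coupling into a flow of minimal energy. This matters in the nested setting, where exact plans are expensive and are often replaced by sliced, linearized or independent ones.

In this work, we determine how much energy the averaging can remove. Our \textbf{contributions} are as follows.
\begin{itemize}
\item We prove a lower bound for every random coupling and every velocity field that drives the induced curve (Theorem~\ref{thm:main}). It implies
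\[
\cE(V)\ \ge\ \bW_2^2(\bmu,\bnu)+\frac{\bigl(\cC(\bPi)-\bW_2^2(\bmu,\bnu)\bigr)^2}{12F},
\]
where $F$ depends only on the covariances of $\bmu$ and $\bnu$.
\item We deduce that only optimal couplings attain the minimal energy. We also obtain an upper bound on the minimal training loss and a lower bound on the non-straightness of the trajectories (Corollary~\ref{cor:main}).
\item We show that the bound is sharp in a strong sense. Prescribe the means, commuting covariances, and any non-degenerate values of the WoW distance and of the cost, the latter up to that of the independent coupling. Then every energy above our bound and at most the cost occurs (Theorem~\ref{thm:sharp}).
\end{itemize}
Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:related} discusses the closest earlier results.

\section{Energy of Curves between Metameasures}

We first recall the two results on which we build and describe costs by angles. We then state a scalar inequality and lift it to the WoW space.

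\subsection{Random Couplings and Their Flows}

Let $I=[0,1]$. We write $\W_2$ for the Wasserstein distance on $\cP_2(\R^d)$, and $\bW_2$ for the Wasserstein distance on $\cP_2(\cP_2(\R^d))$ with ground metric $\W_2$. Fix $\bmu,\bnu\in\cP_2(\cP_2(\R^d))$. A \emph{random coupling} $\bPi\in\RC(\bmu,\bnu)$ is the law of a random plan $\pi\in\cP(\R^d\times\R^d)$ whose two marginals have laws $\bmu$ and $\bnu$. The main example is $\bPi=\IP_\sharp\OP$, where the outer plan $\OP$ couples $\bmu$ with $\bnu$ and the measurably selected inner plan $\IP_{\mu,\nu}$ couples $\mu$ with $\nu$. Euclidean FM is the case $\bPi=\delta_\pi$.

Draw $\pi\sim\bPi$ and then $(X_0,X_1)\sim\pi$. Set
\[
X_t=(1-t)X_0+tX_1,\qquad \mu_t=\Law(X_t\mid\pi),\qquad M_t=\Law(\mu_t),\qquad \cC(\bPi)=\E\|X_1-X_0\|^2 .
\]
The minimum of $\cC$ over $\RC(\bmu,\bnu)$ equals $\bW_2^2(\bmu,\bnu)$ \cite{pds,ps}. We call a Borel field $U\colon I\times\R^d\times\cP(\R^d)\to\R^d$ \emph{admissible} if its kinetic energy
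\[
\cE(U)=\int_I\int\!\!\int\|U(t,x,\mu)\|^2\dd\mu(x)\dd M_t(\mu)\dd t
\]
is finite and $\partial_tM_t+\operatorname{div}_{\cP}(U_tM_t)=0$. This equation means that
\[
\frac{\mathrm d}{\mathrm dt}\int\psi(\ell(\mu))\dd M_t(\mu)=\int\!\!\int\sum_{i=1}^k\partial_i\psi(\ell(\mu))\,\nabla\phi_i(x)\cdot U(t,x,\mu)\dd\mu(x)\dd M_t(\mu)
\]
in distributions, for all $\psi\in C_b^1(\R^k)$ and $\ell(\mu)=(\int\phi_i\dd\mu)_{i\le k}$ with $\phi_i\in C_c^1(\R^d)$.

\begin{theorem}[Piening, Duong and Steidl \cite{pds}]\label{thm:pds}
The loss
\[
J(U)=\int_I\E\|U(t,X_t,\mu_t)-(X_1-X_0)\|^2\dd t
\]
has an a.e.\ unique minimizer $V$, given by $V(t,X_t,\mu_t)=\E[X_1-X_0\mid X_t,\mu_t]$. This field is admissible and satisfies \eqref{eq:old}.
\end{theorem}

Since conditional expectation is an orthogonal projection, $J(V)=\cC(\bPi)-\cE(V)$. The next result provides trajectories for admissible fields without any smoothness.

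\begin{theorem}[Pinzi and Savar\'e {\cite[Theorem 1.2]{ps}}]\label{thm:ps}
Let $U$ be admissible. There is a random probability measure $\eta$ on $C(I;\R^d)$ whose time marginal $\eta_t$ has law $M_t$ for every $t\in I$, and which is almost surely concentrated on absolutely continuous solutions of $\dot\gamma(t)=U(t,\gamma(t),\eta_t)$.
\end{theorem}

Drawing $\eta$ and then $Y\sim\eta$ gives a random path, which we call a \emph{trajectory} of $U$. For each $t$, the pairs $(Y_t,\eta_t)$ and $(X_t,\mu_t)$ have the same law. Hence $\E\int_I\|\dot Y_t\|^2\dd t=\cE(U)$.

\subsection{Nested Bures Geometry}

We split each point into the global mean $m_t=\E X_t$, the offset of its cloud, and its position within the cloud:
\[
X_t=m_t+X_t^{\out}+X_t^{\inn},\qquad X_t^{\out}=\E[X_t\mid\pi]-m_t,\qquad X_t^{\inn}=X_t-\E[X_t\mid\pi].
\]
For $i=0,1$, let $\Sigma_i^{\out}$ and $\Sigma_i^{\inn}$ be the covariance matrices of $X_i^{\out}$ and $X_i^{\inn}$. They depend on $\bmu,\bnu$ but not on $\bPi$. The \emph{fidelity} of positive semidefinite matrices is
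\begin{equation}\label{eq:fid}
f(A,B)=\tr\bigl[(A^{1/2}BA^{1/2})^{1/2}\bigr]=\inf_{P\succ0}\tfrac12\tr\bigl(PA+P^{-1}B\bigr).
\end{equation}
For definite matrices, the second equality is in \cite[Theorem 2]{bjl}. The general case follows by adding $\eps\,\mathrm{Id}$ to both matrices and letting $\eps\downarrow0$. We define the \emph{nested fidelity}
\[
F=f(\Sigma_0^{\out},\Sigma_1^{\out})+f(\Sigma_0^{\inn},\Sigma_1^{\inn}).
\]
Taking the same multiple of the identity for $P$ in both terms shows that $F^2\le\E\|X_0-m_0\|^2\,\E\|X_1-m_1\|^2$.

Let $\cC_{\ind}$ be the cost of the coupling that is independent on both levels. Expanding the square gives
\begin{equation}\label{eq:K}
\cC(\bPi)=\cC_{\ind}-2K(\bPi),\qquad K(\bPi)=\E\langle X_0^{\out},X_1^{\out}\rangle+\E\langle X_0^{\inn},X_1^{\inn}\rangle .
\end{equation}
By \eqref{eq:fid} and $2|\langle x,x'\rangle|\le\langle x,Px\rangle+\langle x',P^{-1}x'\rangle$, we have $|K(\bPi)|\le F$. This is a nested form of Gelbrich's bound \cite{gelbrich}. If $F=0$, all couplings are optimal and \eqref{eq:old} consists of equalities. \emph{From now on we assume $F>0$.} We can then define angles $\alpha,\theta\in[0,\pi]$ by
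\begin{equation}\label{eq:angles}
\bW_2^2(\bmu,\bnu)=\cC_{\ind}-2F\cos\alpha,\qquad \cC(\bPi)=\cC_{\ind}-2F\cos\theta .
\end{equation}
They satisfy $\alpha\le\min\{\theta,\pi/2\}$. Optimal couplings have $\theta=\alpha$, and the independent coupling has $\theta=\pi/2$. Our bounds involve the function
\[
h(\alpha,\theta)=\frac{\sin\theta}{\theta}\,(\theta^2-\alpha^2),\qquad h(0,0)=0 .
\]

\subsection{Scalar Paths}

A trajectory has the same second moments as the linear interpolation at all times. The following lemma turns this constraint into a bound on its energy.

\begin{lemma}\label{lem:scalar}
Let $0\le\beta<\theta<\pi$. There are real numbers $c_1,c_2$, depending only on $(\beta,\theta)$ and satisfying $|c_1|\le4\pi/\sin\theta$, with the following property. Let $X_0,X_1$ be square-integrable real random variables and $X_t=(1-t)X_0+tX_1$. Let $Y$ be a random absolutely continuous real path with $\E\int_I\dot Y_t^2\dd t<\infty$ and $\E Y_t^2=\E X_t^2$ for all $t\in I$. Then, for every $p>0$ and $G=\frac12(p\,\E X_0^2+p^{-1}\E X_1^2)$,
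\[
\E(X_1-X_0)^2-\E\int_I\dot Y_t^2\dd t\le h(\beta,\theta)\,G+c_1\bigl(\E X_0X_1-G\cos\theta\bigr)+c_2\bigl(\E Y_0Y_1-G\cos\beta\bigr).
\]
\end{lemma}

Because $c_1$ and $c_2$ do not depend on $p$, we may sum this inequality over coordinates with a different $p$ in each. This is how the fidelity \eqref{eq:fid} enters.

\subsection{Metameasure Curves}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bmu,\bnu\in\cP_2(\cP_2(\R^d))$ and $\bPi\in\RC(\bmu,\bnu)$, with angles $\alpha,\theta$ as in \eqref{eq:angles}. Every admissible field $U$, in particular the minimizer $V$ of $J$, satisfies
\begin{equation}\label{eq:main}
\cE(U)\ \ge\ \cC(\bPi)-F\,h(\alpha,\theta)\ \ge\ \bW_2^2(\bmu,\bnu)+\frac{\bigl(\cC(\bPi)-\bW_2^2(\bmu,\bnu)\bigr)^2}{12F}.
\end{equation}
\end{theorem}

Since \eqref{eq:main} covers all admissible fields, it still holds after $V$ is replaced by any other field that drives the same curve, such as its projection onto gradients.

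To measure how much a trajectory $Y$ of $V$ bends, we use the non-straightness of \cite{liu},
\[
S(Y)=\E\int_I\|\dot Y_t-(Y_1-Y_0)\|^2\dd t=\cE(V)-\E\|Y_1-Y_0\|^2 .
\]

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] $\cE(V)=\bW_2^2(\bmu,\bnu)$ if and only if $\cC(\bPi)=\bW_2^2(\bmu,\bnu)$. For $\bPi=\IP_\sharp\OP$, this means that $\OP$ is optimal and $\IP_{\mu,\nu}$ is optimal for $\OP$-a.e.\ $(\mu,\nu)$.
\item[(ii)] The minimal loss satisfies $J(V)\le F\,h(\alpha,\theta)$.
\item[(iii)] Every trajectory $Y$ of $V$ satisfies $\bigl(J(V)+S(Y)\bigr)^2\le12F\,S(Y)$. In particular, $S(Y)\ge J(V)^2/(12F)$.
\end{enumerate}
\end{corollary}

\section{Sharpness of the Energy Bounds}

Theorems~\ref{thm:pds} and~\ref{thm:main} place $\cE(V)$ in the interval $[\cC(\bPi)-Fh(\alpha,\theta),\,\cC(\bPi)]$. The next theorem shows that the means, the covariances, the WoW distance and the cost give no further information.

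\begin{theorem}\label{thm:sharp}
Let $d\ge1$ and $m_0,m_1\in\R^d$. Let $(\Sigma_0^{\out},\Sigma_1^{\out})$ and $(\Sigma_0^{\inn},\Sigma_1^{\inn})$ each be a pair of commuting positive semidefinite matrices, with $F>0$. Let
\[
0<\alpha<\theta\le\pi/2,\qquad 0\le j<h(\alpha,\theta).
\]
Then there are metameasures $\bmu,\bnu$ with exactly these means and covariances, and a random coupling $\bPi=\IP_\sharp\OP\in\RC(\bmu,\bnu)$, such that \eqref{eq:angles} holds and
\[
\cE(V)=\cC(\bPi)-Fj .
\]
Moreover, $X_0$ and $X_1$ can be taken bounded.
\end{theorem}

The condition $\theta\le\pi/2$ says that $\bPi$ costs no more than the independent coupling. The commutation condition holds for every target if the source covariances are multiples of the identity. The proof starts from an explicit family of crossing segments on the real line and multiplies it by a random amplitude spread over many scales. The position of a particle then reveals almost nothing about its segment except a sign, so regression averages as strongly as \eqref{eq:main} permits.

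\subsection{Bounds for Specific Transport Plans}

\paragraph{Independent Couplings.}
Here $\theta=\pi/2$, and Corollary~\ref{cor:main} gives
\[
J(V)\le F\Bigl(\frac\pi2-\frac{2\alpha^2}{\pi}\Bigr),
\]
whereas \eqref{eq:old} gives $J(V)\le2F\cos\alpha$. For two standard Gaussians on $\R^d$, the lower bound in \eqref{eq:old} is $0$. Ours is $(2-\pi/2)d$, which is the exact energy by formula \eqref{eq:mmse} below.

\paragraph{Approximate Wasserstein Couplings.}
For $\bPi=\IP_\sharp\OP$, the excess cost $\cC(\bPi)-\bW_2^2(\bmu,\bnu)$ is the sum of the two nonnegative gaps
\begin{equation}\label{eq:gaps}
\begin{aligned}
\Delta_{\out}&=\int\W_2^2(\mu,\nu)\dd\OP-\bW_2^2(\bmu,\bnu),\\
\Delta_{\inn}&=\int\Bigl(\int\|x-x'\|^2\dd\IP_{\mu,\nu}-\W_2^2(\mu,\nu)\Bigr)\dd\OP .
\end{aligned}
\end{equation}
Thus any approximate plan, for example a sliced one, has an excess energy between $(\Delta_{\out}+\Delta_{\inn})^2/(12F)$ and $\Delta_{\out}+\Delta_{\inn}$.

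\paragraph{Rotating Polygons.}
This example shows that the constant $12$ is optimal, even for finite point clouds with exact inner plans. Identify $\R^2$ with $\mathbb C$ and let $N\ge3$. Let $\bmu=\bnu$ be the law of the empirical measure of a regular $N$-gon inscribed in the unit circle, with uniformly random orientation. The outer covariances vanish and the inner ones equal $\frac12\mathrm{Id}$. Hence $F=1$, $\cC_{\ind}=2$ and $\alpha=0$.

Fix $0<\theta<\pi/N$ and rotate the polygon by $\varsigma\theta$, where $\varsigma=\pm1$ is an independent fair sign. Each vertex moves to the nearest target vertex, so the inner plans are optimal. The cost is $\cC(\bPi)=2-2\cos\theta$. Write $1-t+te^{i\theta}=r(t)e^{is(t)}$, so that $r^2\dot s=\sin\theta$. Then
\[
X_t=r(t)e^{i\varsigma s(t)}X_0,\qquad X_1-X_0=(\dot r/r+i\varsigma\dot s)X_t .
\]
Since $X_0$ is uniform on the circle, $\varsigma$ is independent of $X_t$. Moreover, $\mu_t$ is a function of $X_t$. Therefore $V(t,x,\mu)=(\dot r/r)x$ and
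\[
\cE(V)=\int_I\dot r^2\dd t=\cC(\bPi)-\int_Ir^2\dot s^2\dd t=\cC(\bPi)-\theta\sin\theta .
\]
So the first inequality in \eqref{eq:main} is an equality. As $\theta\to0$, we have $\cE(V)\sim\theta^4/12$ and $\cC(\bPi)^2\sim\theta^4$, so neither the exponent $2$ nor the constant $12$ can be improved. The trajectories are $Y_t=r(t)Y_0$, which gives $S(Y)=\cE(V)$. Thus the constant in the first inequality of Corollary~\ref{cor:main}(iii) is optimal too.

Any two of these polygons are within $\W_2$-distance $\pi/N$. Consequently, $F$ cannot be replaced by a constant multiple of the squared $\W_2$-diameter of the supports of $\bmu$ and $\bnu$.

\section{Conclusion}

Regression cannot fully repair a suboptimal nested coupling. It removes at most $Fh(\alpha,\theta)$ from the cost, and the remaining excess energy is at least quadratic in the excess cost. The bound holds for all metameasures with finite second moments. Our description of the exact range is limited to commuting covariances and $\theta\le\pi/2$, and we do not decide whether the lower endpoint is attained when $0<\alpha<\theta$. All statements concern fields that drive the interpolating curve exactly. Extending them to trained networks would require control of the error in the marginals.

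\appendix
\section{Auxiliary Identities and Proofs}\label{app:proofs}

We use a classical change of variables that turns free motion into harmonic oscillation. For $p>0$ and $0<\theta<\pi$, write a planar segment in polar coordinates:
\begin{equation}\label{eq:polar}
(1-t)p^{-1/2}+t\,p^{1/2}e^{i\theta}=r(t)e^{is(t)},\qquad t\in I.
\end{equation}
Here $r>0$, and $s\colon I\to[0,\theta]$ is an increasing diffeomorphism. The left side is affine in $t$, which gives $r^2\dot s=\sin\theta$ and $\ddot r=r\dot s^2$. Every $\gamma\in H^1(I)$ has the form $\gamma(t)=r(t)g(s(t))$ with $g\in H^1(0,\theta)$, and
\[
\dot\gamma^2=\frac{\mathrm d}{\mathrm dt}\bigl(r\dot r\,g(s)^2\bigr)+r^2\dot s^2\bigl(g'(s)^2-g(s)^2\bigr).
\]
Integration yields
\begin{equation}\label{eq:lens}
\int_I\dot\gamma^2\dd t=\Bigl[\frac{\dot r}{r}\gamma^2\Bigr]_{t=0}^{t=1}+\sin\theta\int_0^\theta(g'^2-g^2)\dd s .
\end{equation}
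The functions $r\cos s$ and $r\sin s$ are affine in $t$ and linearly independent. Hence $\gamma$ is affine exactly when $g$ is a linear combination of $\cos$ and $\sin$.

\medskip
We begin with the scalar inequality.

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Write $X_t=r(t)x(s(t))$ and $Y_t=r(t)y(s(t))$. Let $x_0,x_1$ and $y_0,y_1$ be the values of $x$ and $y$ at $s=0$ and $s=\theta$. Since $r(0)=p^{-1/2}$ and $r(1)=p^{1/2}$,
\[
\E(x_0^2+x_1^2)=\E(y_0^2+y_1^2)=2G,\qquad x_0x_1=X_0X_1,\qquad y_0y_1=Y_0Y_1 .
\]
Put $\lambda=\beta/\theta\in[0,1)$ and $Q(g)=\int_0^\theta(g'^2-\lambda^2g^2)\dd s$. Apply \eqref{eq:lens} to $X$ and $Y$, subtract, and take expectations. Because $\E x(s)^2=\E y(s)^2$ for all $s$, the boundary terms cancel and the coefficient of $g^2$ may be changed freely. Thus
\begin{equation}\label{eq:diff}
\E(X_1-X_0)^2-\E\int_I\dot Y_t^2\dd t=\sin\theta\,\bigl(\E Q(x)-\E Q(y)\bigr).
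\end{equation}

\step{The segment}
We have $x(s)=\bigl(x_0\sin(\theta-s)+x_1\sin s\bigr)/\sin\theta$. By the symmetry $s\mapsto\theta-s$,
\[
Q(x)=A(x_0^2+x_1^2)+2Bx_0x_1,
\]
where $A,B$ depend only on $(\beta,\theta)$ and $|B|\le2\pi/\sin^2\theta$. Applying this formula to the functions $\cos$ and $\sin$ and adding gives $2A+2B\cos\theta=(1-\lambda^2)\theta$. Therefore
\begin{equation}\label{eq:Qx}
\E Q(x)=(1-\lambda^2)\theta\,G+2B\,(\E X_0X_1-G\cos\theta).
\end{equation}

\step{The general path}
Let $g(s)=\bigl(y_0\sin(\beta-\lambda s)+y_1\sin\lambda s\bigr)/\sin\beta$ and $\kappa=\lambda/\sin\beta$. If $\beta=0$, let $g$ instead be the affine interpolation of $y_0,y_1$, and let $\kappa=1/\theta$. In both cases $g''=-\lambda^2g$, and $y-g$ vanishes at both endpoints. Integration by parts gives $Q(y)=Q(g)+Q(y-g)$. Since $\lambda<\pi/\theta$, Wirtinger's inequality gives $Q(y-g)\ge0$. Hence
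\[
Q(y)\ge Q(g)=[gg']_0^\theta=\kappa\bigl((y_0^2+y_1^2)\cos\beta-2y_0y_1\bigr),
\]
and so
\begin{equation}\label{eq:Qy}
-\E Q(y)\le2\kappa\,(\E Y_0Y_1-G\cos\beta).
\end{equation}
Insert \eqref{eq:Qx} and \eqref{eq:Qy} into \eqref{eq:diff}. As $(1-\lambda^2)\theta\sin\theta=h(\beta,\theta)$, the claim holds with $c_1=2B\sin\theta$ and $c_2=2\kappa\sin\theta$.
\end{proof}

Next, we apply the lemma on both levels of the hierarchy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta$ be given by Theorem~\ref{thm:ps}, and let $Y$ be the corresponding trajectory. The law of $\Law((Y_0,Y_1)\mid\eta)$ is a random coupling $\bPi_Y\in\RC(\bmu,\bnu)$. Hence $K(\bPi_Y)=F\cos\beta$ for some $\beta\in[\alpha,\pi]$.

If $\beta\ge\theta$, Jensen's inequality gives $\cE(U)\ge\cC(\bPi_Y)\ge\cC(\bPi)$. The first inequality in \eqref{eq:main} then follows from $h(\alpha,\theta)\ge0$. For $\beta<\theta$, we prove
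\begin{equation}\label{eq:beta}
\cC(\bPi)-\cE(U)\le F\,h(\beta,\theta).
\end{equation}
This suffices for the first inequality, because $h(\beta,\theta)\le h(\alpha,\theta)$.

\step{Splitting the two levels}
The path $Y$ is a square-integrable random element of $H^1(I;\R^d)$ with $\E Y_t=m_t$. Set $Y_t^{\out}=\E[Y_t\mid\eta]-m_t$ and $Y_t^{\inn}=Y_t-\E[Y_t\mid\eta]$. By orthogonality, with $\bullet$ ranging over $\{\out,\inn\}$,
\[
\cE(U)=\|m_1-m_0\|^2+\sum_\bullet\E\int_I\|\dot Y_t^\bullet\|^2\dd t,\qquad
\cC(\bPi)=\|m_1-m_0\|^2+\sum_\bullet\E\|X_1^\bullet-X_0^\bullet\|^2 .
\]
The vector $\E[Y_t\mid\eta]$ is the mean of $\eta_t$, and $\E[X_t\mid\pi]$ is the mean of $\mu_t$. Since $(Y_t,\eta_t)$ and $(X_t,\mu_t)$ have the same law, so do $Y_t^\bullet$ and $X_t^\bullet$. Moreover, $X_t^\bullet$ is affine in $t$.

\step{Summing over coordinates}
Fix $\theta'\in(\beta,\pi)$ and matrices $P^{\out},P^{\inn}\succ0$. For each level $\bullet$, choose an orthonormal eigenbasis of $P^\bullet$. For each basis vector $e$, apply Lemma~\ref{lem:scalar} to $\langle e,X^\bullet\rangle$ and $\langle e,Y^\bullet\rangle$, with angles $(\beta,\theta')$ and with $p$ the eigenvalue of $e$. Summing these $2d$ inequalities and using \eqref{eq:K}, we obtain
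\[
\cC(\bPi)-\cE(U)\le h(\beta,\theta')\,\bar G+c_1(F\cos\theta-\bar G\cos\theta')+c_2(F-\bar G)\cos\beta,
\]
where $\bar G=\frac12\sum_\bullet\tr\bigl(P^\bullet\Sigma_0^\bullet+(P^\bullet)^{-1}\Sigma_1^\bullet\bigr)$. By \eqref{eq:fid}, we may let $\bar G\to F$. This gives
\[
\cC(\bPi)-\cE(U)\le F\,h(\beta,\theta')+4\pi F\,\frac{|\cos\theta-\cos\theta'|}{\sin\theta'} .
\]
If $\theta<\pi$, take $\theta'=\theta$. If $\theta=\pi$, let $\theta'\uparrow\pi$ and use $(1+\cos\theta')/\sin\theta'\to0$. This proves \eqref{eq:beta}.

\step{The quadratic bound}
For $0<u\le\pi$, concavity of the sine gives
\[
\sin u-u\cos u=\int_0^uv\sin v\dd v\ge\frac{\sin u}{u}\int_0^uv^2\dd v=\frac{u^2}{3}\sin u .
\]
Equivalently, $u\mapsto\frac{\sin u}{u}-\frac13\cos u$ is nonincreasing on $(0,\pi]$. Together with $u\ge\sin u$, this shows for all $0\le b\le\theta\le\pi$ that
\begin{equation}\label{eq:trig}
\begin{aligned}
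2\cos b-2\cos\theta-h(b,\theta)&=\int_b^\theta2u\Bigl(\frac{\sin u}{u}-\frac{\sin\theta}{\theta}\Bigr)\dd u\\
&\ge\frac23\int_b^\theta\sin u\,(\cos u-\cos\theta)\dd u=\frac13(\cos b-\cos\theta)^2 .
\end{aligned}
\end{equation}
Take $b=\alpha$ and multiply by $F$. Since $\cC(\bPi)-\bW_2^2(\bmu,\bnu)=2F(\cos\alpha-\cos\theta)$, the result is the second inequality in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) follows from \eqref{eq:old}, \eqref{eq:main} and \eqref{eq:gaps}. Part (ii) follows from \eqref{eq:main} and $J(V)=\cC(\bPi)-\cE(V)$.

For (iii), take $U=V$ in the previous proof. Then $\cC(\bPi_Y)\le\cE(V)\le\cC(\bPi)$, so $\beta\le\theta$ and
\[
J(V)+S(Y)=\cC(\bPi)-\cC(\bPi_Y)=2F(\cos\beta-\cos\theta).
\]
If $\beta=\theta$, both sides of the claim vanish. Otherwise, \eqref{eq:beta} and \eqref{eq:trig} with $b=\beta$ give
\[
S(Y)\ge F\bigl(2\cos\beta-2\cos\theta-h(\beta,\theta)\bigr)\ge\frac F3(\cos\beta-\cos\theta)^2=\frac{(J(V)+S(Y))^2}{12F}.\qedhere
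\]
\end{proof}

It remains to construct couplings with prescribed energy. We work on the real line first and pass to metameasures in the last step.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For a square-integrable real pair $X=(X_0,X_1)$, let $J_X$ be its minimal Euclidean FM loss. Using $X_1-X_0=(X_1-X_t)/(1-t)$ and substituting $u=t/(1-t)$, we get
\begin{equation}\label{eq:mmse}
J_X=\int_I\E\Var(X_1-X_0\mid X_t)\dd t=\int_0^\infty\E\Var(X_1\mid X_0+uX_1)\dd u .
\end{equation}
Thus $J_X$ does not change when constants are added to $X_0$ and $X_1$. Rescaling $u$ shows that
\begin{equation}\label{eq:scale}
J_{(\sigma_0X_0,\,\sigma_1X_1)}=\sigma_0\sigma_1J_X\qquad\text{for }\sigma_0,\sigma_1\ge0,
\end{equation}
where both sides vanish if $\sigma_0\sigma_1=0$.

If both variances are positive, define $\Psi(X)=(\alpha_X,\theta_X,j_X)$ as follows. The number $\cos\theta_X$ is the correlation of $X_0$ and $X_1$, the number $\cos\alpha_X$ is the largest correlation among couplings of their laws, and $j_X=J_X/\sqrt{\Var X_0\Var X_1}$. Standardizing $X_0$ and $X_1$ does not change $\Psi(X)$. Theorem~\ref{thm:main} with $\bPi=\delta_{\Law(X)}$ gives
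\begin{equation}\label{eq:oneD}
j_X\le h(\alpha_X,\theta_X).
\end{equation}
We first construct a bounded pair for which $\Psi$ equals the prescribed triple.

\step{A family of crossing segments}
For a variable parameter $q=(\alpha,\theta)$, put $\lambda=\alpha/\theta$ and $a=\pi/4-\alpha/2$. Let $O$ be the open set of all $q$ with
\[
0<\alpha<\theta<\pi,\qquad\alpha<\pi/2,\qquad\sin a\cos\theta+\lambda\cos a\sin\theta>0 .
\]
It contains every pair with $0<\alpha<\theta\le\pi/2$. For $q\in O$, the functions
\begin{gather*}
u_1(s)=\sin a\cos s+\lambda\cos a\sin s,\qquad u_2(s)=\sqrt{1-\lambda^2}\,\sin a\sin s,\\
w(s)=2\lambda(1-\lambda^2)\sin(2a+2\lambda s)
\end{gather*}
are positive on $(0,\theta)$. Since $2a+\lambda\theta=\pi/2$, we have $w(\theta-s)=w(s)$. We claim that
\begin{equation}\label{eq:identity}
u_1(s)^2+u_2(s)^2+\int_0^sw(v)\sin^2(s-v)\dd v=\sin^2(a+\lambda s).
\end{equation}
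Indeed, both sides solve $g'''+4g'=2w$ with $g(0)=\sin^2a$, $g'(0)=\lambda\sin2a$ and $g''(0)=2\lambda^2\cos2a$.

Let $\omega$ be uniform on $[0,1]$. Let $z(s)$ be $\sqrt5$ times one of the five functions
\[
u_1(s),\quad u_2(s),\quad-u_1(\theta-s),\quad-u_2(\theta-s),\quad\sqrt{\theta\,w(\theta\omega)}\,\sin(s-\theta\omega),
\]
chosen uniformly and independently of $\omega$. Denote positive and negative parts by the subscripts $\pm$. Applying \eqref{eq:identity} at $s$ and at $\theta-s$ gives
\[
\E\,z(s)_+^2=\sin^2(a+\lambda s),\qquad\E\,z(s)_-^2=\sin^2(a+\lambda(\theta-s))=\cos^2(a+\lambda s).
\]
Take $r,s$ from \eqref{eq:polar} with $p=1$, and set $Z_t=r(t)z(s(t))$. This path is affine, with velocity $\dot Z=Z_1-Z_0$. For each $t\in(0,1)$, we have $Z_t\ne0$ almost surely. The pair $Z=(Z_0,Z_1)$ depends continuously on $q$ for every outcome, and it is bounded locally uniformly in $q$.

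The $L^2$ norms of $(Z_t)_+$ and $(Z_t)_-$ are
\[
\rho_+(t)=r(t)\sin(a+\lambda s(t)),\qquad\rho_-(t)=r(t)\cos(a+\lambda s(t)).
\]
In particular $\E Z_t^2=r(t)^2$, so $\E Z_0^2=\E Z_1^2=1$ and $\E Z_0Z_1=\cos\theta$. Using $\dot r^2+r^2\dot s^2=2-2\cos\theta=\E\dot Z^2$ and $\int_Ir^2\dot s^2\dd t=\theta\sin\theta$, we obtain
\begin{equation}\label{eq:rho}
\sum_\pm\rho_\pm(0)\rho_\pm(1)=\cos\alpha,\qquad
\sum_\pm\int_I\dot\rho_\pm^2\dd t=\int_I(\dot r^2+\lambda^2r^2\dot s^2)\dd t=\E\dot Z^2-h(q).
\end{equation}

\step{Spreading the amplitude over many scales}
For $0<\eps\le1$, let $b_\eps=\bigl(\frac\eps2(1-e^{-2/\eps})\bigr)^{1/2}$. Let $R_\eps$ be independent of $Z$, with probability density $\eps v^{-3}$ on $[b_\eps,b_\eps e^{1/\eps}]$. Then $\E R_\eps^2=1$, and $\E R_\eps\le\eps/b_\eps\to0$ as $\eps\to0$.

For $t\in(0,1)$, $y\in\R$ and $\eps\in[0,1]$, consider the events
\[
\Omega^\pm=\bigl\{\pm Z_t>0,\ \ 0\le y-\eps\log|Z_t|\le1\bigr\}
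\]
and, with the convention $0/0=0$, the functions
\[
H^\pm(t,y)=\frac{\bigl(\E[Z_t\dot Z\,\mathbf 1_{\Omega^\pm}]\bigr)^2}{\E[Z_t^2\mathbf 1_{\Omega^\pm}]},\qquad
L(q,\eps)=\E\dot Z^2-\sum_\pm\int_I\int_\R H^\pm(t,y)\dd y\dd t .
\]
Let $\eps>0$ and $x=\pm b_\eps e^{y/\eps}$. Conditioning on $Z$ shows that $R_\eps Z_t$ has density $\eps|x|^{-3}\,\E[Z_t^2\mathbf 1_{\Omega^\pm}]$ at $x$, and that
\[
\E[R_\eps\dot Z\mid R_\eps Z_t=x]=x\,\frac{\E[Z_t\dot Z\,\mathbf 1_{\Omega^\pm}]}{\E[Z_t^2\mathbf 1_{\Omega^\pm}]} .
\]
Square this, integrate against the density, and use $\eps\dd|x|/|x|=\mathrm dy$. This gives $J_{R_\eps Z}=L(q,\eps)$. For $\eps=0$, we have $H^\pm(t,y)=\dot\rho_\pm(t)^2\,\mathbf 1_{[0,1]}(y)$, because $\rho_\pm\dot\rho_\pm=\E[Z_t\dot Z\,\mathbf 1_{\{\pm Z_t>0\}}]$. Hence $L(q,0)=h(q)$ by \eqref{eq:rho}.

We claim that $L$ is continuous on $O\times[0,1]$. Let $(q_n,\eps_n)\to(q,\eps)$, and mark the corresponding objects with the index $n$. Fix $t\in(0,1)$. For every outcome with $Z_t\ne0$, the indicator of $\Omega_n^\pm$ converges to that of $\Omega^\pm$ for all but at most two values of $y$. By Fubini's theorem and bounded convergence, the following hold for a.e.\ $y$. Both expectations in $H_n^\pm$ converge, and
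\[
D_n^\pm(t,y):=\E\bigl[(\dot Z^n)^2\mathbf 1_{\Omega_n^\pm}\bigr]\to D^\pm(t,y):=\E\bigl[\dot Z^2\mathbf 1_{\Omega^\pm}\bigr].
\]
By Cauchy--Schwarz, $0\le H_n^\pm\le D_n^\pm$. If $\Omega^\pm$ has positive probability, the limiting denominator is positive and $H_n^\pm\to H^\pm$. Otherwise $H_n^\pm\le D_n^\pm\to0=H^\pm$. Finally,
\[
\sum_\pm\int_I\int_\R D_n^\pm\dd y\dd t=\E(\dot Z^n)^2\to\E\dot Z^2=\sum_\pm\int_I\int_\R D^\pm\dd y\dd t .
\]
The generalized dominated convergence theorem now gives $L(q_n,\eps_n)\to L(q,\eps)$.

\step{Approaching the bound}
Let $q_n\to q=(\alpha,\theta)\in O$ and $0<\eps_n\to0$, and put $X^n=R_{\eps_n}Z^n$. The means of $X_0^n$ and $X_1^n$ tend to $0$, their second moments equal $1$, and $\E X_0^nX_1^n=\cos\theta_n$. Thus $\theta_{X^n}\to\theta$. The continuity of $L$ gives $j_{X^n}\to h(q)$.

By Cauchy--Schwarz and \eqref{eq:rho}, any coupling $(X_0',X_1')$ of the two marginal laws satisfies
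\[
\E X_0'X_1'\le\E(X_0')_+(X_1')_++\E(X_0')_-(X_1')_-\le\cos\alpha_n .
\]
Hence $\liminf\alpha_{X^n}\ge\alpha$. On the other hand, $h(\cdot,\theta)$ is strictly decreasing, so \eqref{eq:oneD} forces $\limsup\alpha_{X^n}\le\alpha$. We conclude that
\begin{equation}\label{eq:limit}
\Psi(X^n)\to(q,h(q)).
\end{equation}

\step{Attaining the prescribed values exactly}
Let $q\in O$ and $0\le j\le h(q)$. Let $\xi,\xi'$ be uniform on $[0,1]$, independent of each other and of $(R_\eps,Z)$. Define a bounded pair $T=(T_0,T_1)$ by
\[
T_i=\begin{cases}R_\eps Z_i&\text{if }\xi'<j/h(q),\\ \eps\lfloor R_\eps Z_i/\eps+\xi\rfloor&\text{otherwise.}\end{cases}
\]
In the second case, $T$ takes finitely many values. Two distinct segments meet at no more than one time. So, for all but finitely many $t$, the position determines the velocity in this case. Since $R_\eps Z_t$ has a density for $t\in(0,1)$, the position $T_t$ also reveals almost surely which case occurred. It follows that
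\[
J_T=\frac{j}{h(q)}\,L(q,\eps).
\]

Write $\Psi_\eps(q,j)=\Psi(T)$. We have $|T_i-R_\eps Z_i|\le\eps$. Hence, on any compact set of parameters, the variances of $T_0,T_1$ tend to $1$ uniformly, and $\Psi_\eps$ is defined there for small $\eps$. Note that $2-2\cos\alpha_T$ is the squared $\W_2$-distance between the laws of the standardized variables, and $2-2\cos\theta_T$ is their squared $L^2$-distance.

For fixed $\eps$, the pair $T$ is $L^2$-continuous in $(q,j)$, by almost sure and bounded convergence. Together with the continuity of $L$, this shows that $\Psi_\eps$ is continuous. Moreover, \eqref{eq:limit} and $|T_i-R_\eps Z_i|\le\eps$ show that $\Psi_{\eps_n}(q_n,j_n)\to(q,j)$ whenever $(q_n,j_n,\eps_n)\to(q,j,0)$. Thus $\Psi_\eps$ converges to the identity uniformly on compact sets.

Let $\zeta_0$ be the triple $(\alpha,\theta,j)$ prescribed in the theorem. If $j>0$, choose a closed ball $\mathcal B$ around $\zeta_0$ inside the parameter set. If $j=0$, choose a closed disc $\mathcal B$ around $\zeta_0$ in $O\times\{0\}$; on it, the third component of $\Psi_\eps$ vanishes. For small $\eps$, the continuous map $\zeta\mapsto\zeta_0+\zeta-\Psi_\eps(\zeta)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a point $\zeta$ with $\Psi_\eps(\zeta)=\zeta_0$. After standardizing, we have a bounded, centred pair $T$ with unit variances and $\Psi(T)=(\alpha,\theta,j)$.

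\step{Passing to metameasures}
Let $e_1,\dots,e_d$ be a common orthonormal eigenbasis of $\Sigma_0^{\out},\Sigma_1^{\out}$, and let $e_{d+1},\dots,e_{2d}$ be one of $\Sigma_0^{\inn},\Sigma_1^{\inn}$. Denote the two eigenvalues belonging to $e_k$ by $\sigma_{0,k}^2$ and $\sigma_{1,k}^2$, with $\sigma_{i,k}\ge0$. Then $F=\sum_{k=1}^{2d}\sigma_{0,k}\sigma_{1,k}$. Take independent copies $T^1,\dots,T^{2d}$ of $T$, and set
\[
X_i^{\out}=\sum_{k\le d}\sigma_{i,k}T_i^ke_k,\qquad X_i^{\inn}=\sum_{k>d}\sigma_{i,k}T_i^ke_k,\qquad X_i=m_i+X_i^{\out}+X_i^{\inn}.
\]
Let $\bPi$ be the law of $\pi=\Law\bigl((X_0,X_1)\mid X_0^{\out},X_1^{\out}\bigr)$, and let $\bmu,\bnu$ be the laws of the marginals of $\pi$. They have the prescribed moments. The plan $\pi$ is determined by the means of its marginals, so $\bPi$ has the form $\IP_\sharp\OP$. By \eqref{eq:K}, $\cC(\bPi)=\cC_{\ind}-2F\cos\theta$.

Each $\mu_t$ is the translate of the fixed centred measure $\Law(X_t^{\inn})$ by $m_t+X_t^{\out}$. The squared Wasserstein distance splits into a mean part and a centred part, and it is additive over product measures. Therefore
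\[
\bW_2^2(\bmu,\bnu)=\|m_1-m_0\|^2+\sum_{k=1}^{2d}\bigl(\sigma_{0,k}^2+\sigma_{1,k}^2-2\sigma_{0,k}\sigma_{1,k}\cos\alpha\bigr)=\cC_{\ind}-2F\cos\alpha .
\]
Finally, conditioning on $(X_t,\mu_t)$ is the same as conditioning on $(X_t^{\out},X_t^{\inn})$. By independence, the loss is the sum of the $2d$ scalar losses. Now \eqref{eq:scale} gives $J(V)=\sum_k\sigma_{0,k}\sigma_{1,k}\,j=Fj$, that is, $\cE(V)=\cC(\bPi)-Fj$.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Energy bounds.}
The closest result is Theorem~\ref{thm:pds} from \cite{pds}. Its lower bound comes from the dynamic formula for $\bW_2$ in \cite{ps} and uses only the endpoints of the curve. To our knowledge, no stronger lower bound was known for general couplings, even on the real line. For a Gaussian source and the independent coupling, the loss \eqref{eq:mmse} is an integrated minimum mean-square error. Such integrated estimation errors are compared with Gaussian widths in \cite{pz,zadik}. Our results assume neither a Gaussian source nor independence.

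\paragraph{Information carried by the curve.}
Zhang and Zheng \cite{zz} note, using the parallelogram law, that the Euclidean interpolating curve determines the cost of the coupling. The Euclidean case of Corollary~\ref{cor:main}(i) can be derived from this observation. Our contribution is the sharp quantitative bound. They also couple two Gaussians through a quarter turn with a random sign, and our polygon example uses the same device.

\paragraph{Straightness.}
Liu, Gong and Liu \cite{liu} split the cost saved by rectification into the minimal loss and the non-straightness. Chambolle and Hertrich \cite{ch} define rectification for rough fields through superposition, as we do for trajectories. Under regularity assumptions, Tsimpos and Marzouk \cite{tm} test the momentum balance against $x$ and find that a straight flow has zero conditional velocity variance. Corollary~\ref{cor:main}(iii) makes this quantitative and removes the regularity assumptions. Zero loss does not imply optimality \cite{hcd}, in agreement with the case $j=0$ of Theorem~\ref{thm:sharp}.

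\paragraph{Tools.}
The substitution \eqref{eq:polar} is a form of the lens transform between the free particle and the harmonic oscillator \cite{niederer}. Describing costs by angles is suggested by the cone structure of Wasserstein space \cite{ty}.

\end{document}
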